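# Decentralized Online Multi-task Learning with Hard Constraints: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ online learning tasks whose actions must jointly satisfy local hard constraints in each of $n$ rounds. Each task is handled by its own agent, and information crosses one constraint per round. For every finite set of constraint types, we determine the worst-case minimax regret over large networks of bounded degree. Only three behaviors occur: the regret per task is of order $\sqrt n$, of order $\min\{n,\,n^{2/3}(\ln M)^{1/3}\}$ up to a power of $\ln n$, or of order $n$. Two finite combinatorial conditions tell the cases apart. The first two cases correspond to offline problems that are, respectively, solvable in polynomial time and NP-hard, although the regret bounds involve no computational assumption. The same rates hold with bandit feedback.

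## 1 Introduction

In the multi-task model of Lugosi, Papaspiliopoulos and Stoltz [LPS09], many repeated games are played at once, and the vector of actions must be legal in every round. Without constraints, one forecaster per task does the job. With constraints, the question is which ones remain manageable when the tasks are very numerous. [LPS09] exhibit a Markovian class that a central planner can handle by a dynamic program over all the tasks. We ask which constraints can still be handled by one forecaster per task, each communicating only with its neighbors.

As an illustration, consider a retail chain whose shops choose an offer every day. One rule may require nearby shops to post similar prices. Another may forbid them to run a promotion on the same day. A third may require a shop to be at least as generous as certain other shops. For a central planner the three rules are statistically alike, since regret $O(\sqrt n)$ per shop is achievable under any constraint. We show that when the shops decide locally, the three rules lead to the exponents $1/2$, $2/3$ and $1$, and that no other local rule leads to another exponent.

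Delays proportional to distances in a graph are standard in cooperative learning [CGM19]. Multi-task learning on networks is studied in [ACL24], without constraints linking the actions. In [RN13] and [LGQ+22] neighbors interact through costs, under inertia and strong convexity assumptions respectively. Work on distributed online optimization with coupling constraints, such as [PLZR19, PLZ+26], treats convex constraints that need only hold in the long run. Here the constraints are arbitrary and may never be violated. Classifications of constraint languages are known for offline minimum-cost problems [GHRY08, Tak10, KZ13] and for distributed satisfiability [BD21]. We know of none for regret. The exponents are those of partial monitoring [BFP+14], but here they arise even when every agent sees its whole loss function.

The proof builds on several known ideas. The first of our two conditions appears in [LLT07] and [BBDL21], where it is related to the dismantlability of [BW00]. Our comparison of pairs of actions follows [Tak10, KZ13, KTZ15], and our rounding scheme is the one used in online submodular minimization [HK12]. The intermediate lower bound combines probabilistically checkable proofs [Din07] and a high-girth argument in the style of [Lin92] with an encoding that makes each of $W$ bits worth a loss of order $W$ while using only about $W^{3/2}$ tasks.

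## 2 Setup and notation

The tasks $j=1,\dots,M$ share an action set $\mathcal X$ with $N\ge2$ elements. A *language* $\Gamma$ is a nonempty finite set of nonempty relations $R\subset\mathcal X^k$, where $k$ may depend on $R$. An *instance* is a list of constraints. Each requires $(x_{j_1},\dots,x_{j_k})\in R$ for some $R\in\Gamma$ and some distinct tasks $j_1,\dots,j_k$, called its *scope*. The set $\mathcal A\subset\mathcal X^M$ of *legal* vectors, those satisfying all the constraints, is assumed nonempty. The *feasible set* of task $j$ is $\{x_j:x\in\mathcal A\}$.

The *degree* of an instance is the largest number of constraints involving one task. Two tasks are neighbors if they share a scope, and $d$ is the resulting graph distance. The Markovian constraints of [LPS09] correspond to a path, once the hidden state is counted as part of the action.

A *loss vector* is a function $\ell(x)=\sum_j\ell^{(j)}(x_j)$. We identify $x$ with its indicator vector in $\mathbb R^{M\times N}$, so that $\ell(x)=\langle x,\ell\rangle$.

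The opponent fixes in advance loss vectors $\ell_1,\dots,\ell_n$ with $\ell^{(j)}_t:\mathcal X\to[0,1]$. The agents know the instance and $n$, and they share a random seed. In round $t$, agent $j$ plays $X_{j,t}$, observes $\ell_t^{(j)}$, and sends an arbitrary message to each neighbor. Thus an observation made in round $s$ can influence an action at distance $d\ge1$ from round $s+d$ on. We require $X_t\in\mathcal A$ in every round, whatever the losses. The regret is
$$R_n=\sum_{t=1}^n\ell_t(X_t)-\min_{x\in\mathcal A}\sum_{t=1}^n\ell_t(x).$$
The minimax regret of an instance is the infimum over the agents' strategies of the supremum over losses of $\mathbb E R_n$. We write $V_n(M)$ for its maximum over the instances with $M$ tasks and degree at most $\Delta$.

The positive constants $c,C$ depend only on $\Gamma$ and $\Delta$, and $\kappa$ denotes an absolute constant. All three may change from line to line.

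### Structure of the paper

Section 3 gives examples and Section 4 states the classification. Section 5 proves the upper bounds, and Sections 6 and 7 the lower bounds. The last two sections deal with bandit feedback and with computation.

## 3 Motivating examples

Each example consists of one binary relation. The first two are taken from [LPS09], but are now imposed along the edges of any network.

**Example 1 (Internal coherence).** The actions are real numbers $a_1<\dots<a_N$ with consecutive gaps at most $\gamma$. The relation is $|x-x'|\le\gamma$.

**Example 2 (Escalation).** The actions are real numbers and the relation is $x\le x'$.

**Example 3 (Local budget).** Here $\mathcal X=\{0,1\}$ and the relation is $x+x'\le1$.

**Example 4 (Coherence of two attributes).** Here $\mathcal X=\{0,1,2\}^2$ and the relation is $\|x-x'\|_\infty\le1$.

## 4 Classification of the constraints

### 4.1 Two conditions

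The first condition says that one legal vector can be deformed gradually into another. Call two maps $h,h':\mathcal X^2\to\mathcal X$ *adjacent* if, for all $R\in\Gamma$ and $x,y\in R$, every vector whose $i$-th coordinate is $h(x_i,y_i)$ or $h'(x_i,y_i)$, for each $i$, belongs to $R$.

**Definition 1.** $\Gamma$ is *repairable* if there are maps $h_0,\dots,h_g$, with consecutive ones adjacent, such that $h_0(a,b)=a$ and $h_g(a,b)=b$ for all $a,b$.

The second condition is closure under minimum and maximum, after discarding actions that the constraints rule out. Let $\mathcal D$ be the smallest family of subsets of $\mathcal X$ that contains $\mathcal X$ and contains the coordinate projections of every nonempty set
$$R'=R\cap(D_1\times\dots\times D_k),\qquad R\in\Gamma,\quad D_1,\dots,D_k\in\mathcal D.$$
We call $R'$ *reduced* if its projections are exactly $D_1,\dots,D_k$.

**Definition 2.** $\Gamma$ is *ordered* if each $D\in\mathcal D$ can be given a total order so that every reduced $R'$ is closed under coordinatewise minimum and maximum.

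In particular, $\Gamma$ is ordered if its relations are closed under minimum and maximum for one total order on $\mathcal X$. Both conditions can be checked by a finite search.

**Theorem 1.** *For every language $\Gamma$ there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$, $n\ge3$ and $M\ge n^2$.*

1. *If $\Gamma$ is repairable and ordered, then $cM\sqrt n\le V_n(M)\le CM\sqrt n$.*
2. *If $\Gamma$ is repairable and not ordered, then, with $B=\min\{n,\ n^{2/3}(\ln M)^{1/3}\}$,*
$$\frac{c\,MB}{(\ln n)^{\kappa}}\le V_n(M)\le C\,MB.$$
3. *If $\Gamma$ is not repairable, then $cMn\le V_n(M)\le Mn$.*

*The upper bounds hold for all $\Delta$ and all $M\ge2$. In case 2, $V_n(M)\ge cMn$ when $\ln M\ge n$.*

Hence the regret per task is sublinear uniformly in the number of tasks only in case 1. The theorem concerns the worst network for a given language, and a particular network may be easier.

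### 4.2 Back to the examples

The relation of Example 1 is closed under minimum and maximum. It is also repairable. Take the maps $(a,b)\mapsto\min(a,a_i)$ for $i=N,\dots,1$, followed by $(a,b)\mapsto\min(b,a_i)$ for $i=2,\dots,N$. Consecutive maps are adjacent because
$$|\min(a,s)-\min(a',s')|\le\max(|a-a'|,|s-s'|).$$
Among symmetric relations, there is no other example of case 1.

**Corollary 2.** *Let $\Gamma$ consist of one symmetric binary relation $R$ in which every action occurs. Then case 1 holds if and only if, after renaming the actions, $R$ is an internal coherence constraint.*

**Proof.** Suppose case 1 holds. As $R$ is reduced, it is closed under minimum and maximum for some order on $\mathcal X$. Applying this to $(a,b)$ and $(b,a)$ shows that $R$ is reflexive. If $a<s<b$ and $(a,b)\in R$, applying it to $(a,b)$ and $(s,s)$ gives $(a,s),(s,b)\in R$. Orders with this property characterize unit interval graphs [Rob69, LO93], so the actions can be placed on the line in such a way that $R=\{|x-x'|\le\gamma\}$. Finally, $h_0(a,b),\dots,h_g(a,b)$ is a walk from $a$ to $b$ in $R$, so no gap exceeds $\gamma$. The converse was shown above. ∎

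In Examples 3 and 4 one action is compatible with all actions, namely $0$ and $(1,1)$ respectively. The corresponding constant map is adjacent to both projections, so these languages are repairable. Neither is a coherence constraint. The first is not reflexive, and in the second four pairwise incompatible actions are compatible with $(1,1)$. Both therefore fall in case 2.

In Example 2, a chain $x_1\le\dots\le x_{g+1}$ cannot start with the largest action and end with the smallest, whatever $g$. By the last claim of Lemma 3 below, this example falls in case 3.

## 5 Exponentially weighted averages with local repairs

In this section $\Gamma$ is repairable. The agents first propose a vector that may be illegal, and then correct it.

### 5.1 Two tools

**Lemma 3.** *Let $y\in\mathcal A$ and $z\in\mathcal X^M$, and let the set of tasks $S$ contain the scope of every constraint violated by $z$. Then the vector*
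$$x_j=h_{(g-d(j,S))_+}(z_j,y_j)$$
*is legal. It equals $y$ on $S$, and it equals $z$ at distance at least $g$ from $S$. In particular, any feasible actions of two tasks at distance at least $g$ occur together in a legal vector.*

**Proof.** On the scope of a constraint violated by $z$ we have $x=y$. Any other constraint is satisfied by both $z$ and $y$. The distances to $S$ within its scope differ by at most one, so adjacency applies. For the last claim, take $y$ and $z$ legal and let $S$ be one of the two tasks. ∎

Fix $y\in\mathcal A$ once and for all. Given a proposal $Z_t$, the agents play the vector $X_t$ of Lemma 3, with $S$ the union of the violated scopes. Agent $j$ needs only the proposals within distance $g$. Since degrees are bounded, there is $\lambda=\lambda(\Gamma,\Delta)$ such that
$$\#\{j:X_{j,t}\ne Z_{j,t}\}\le\lambda\,\#\{\text{constraints violated by }Z_t\}.\tag{1}$$

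The second tool is known.

**Lemma 4.** *Let $\mathcal B\subset\mathcal X^m$ be nonempty, $\tau\ge1$ an integer and $\eta>0$. There is a deterministic rule that chooses $p_t\in\operatorname{conv}(\mathcal B)$ from $\psi_1,\dots,\psi_{t-\tau}$ such that, for all nonnegative $\psi_t\in\mathbb R^{m\times N}$ and all $x\in\mathcal B$,*
$$\sum_{t=1}^n\langle p_t-x,\psi_t\rangle\le\frac{\tau m\ln N}{\eta}+\frac\eta2\sum_{t=1}^n\sum_{j,a}p_{j,t}(a)\,\psi_t^{(j)}(a)^2 .$$

For $\tau=1$ this is the bound for entropic mirror descent started at the point of maximal entropy [KWK10, ABL14]. For general $\tau$ one runs a separate copy on each residue class of rounds modulo $\tau$ [WO02]. For $m=1$ each copy is an exponentially weighted average forecaster.

### 5.2 Ordered constraints

Start from $D_j=\mathcal X$ for all $j$. While some constraint, intersected with the product of the current sets, has a projection smaller than the corresponding $D_j$, replace $D_j$ by that projection. No legal vector is lost and the sets stay in $\mathcal D$. At the end, every constraint is a reduced relation $R'$.

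For a coordinate $i$ of $R'$ and $a\in D_i$, let $m^{i,a}$ be the least element of $R'$ whose $i$-th coordinate is at least $a$. Every $x\in R'$ satisfies the implications
$$x_i\ge a\ \Longrightarrow\ x_{i'}\ge m^{i,a}_{i'}\qquad\text{for all }i,i',a.$$
Conversely, a vector $x\in\prod_i D_i$ that satisfies them equals $\max_i m^{i,x_i}$, and so lies in $R'$. Thus $\mathcal A$ is described by a list $\mathcal I$ of implications "$x_u\ge a\Rightarrow x_v\ge b$" within scopes, and each task occurs in a bounded number of them.

For probability vectors $p_j$ on $D_j$, put $\bar p_j(a)=\sum_{s\ge a}p_j(s)$ and
$$\Phi(p)=\lambda\sum_{(u,a,v,b)\in\mathcal I}\bigl(\bar p_u(a)-\bar p_v(b)\bigr)_+ .$$
The function $\Phi$ is convex and vanishes on $\mathcal A$.

The forecaster works as follows. Agent $j$ holds a probability vector $p_{j,t}$. The seed provides a fresh uniform variable $U_t\in[0,1]$, common to all agents, and the proposal $Z_{j,t}$ is the largest $a$ with $\bar p_{j,t}(a)\ge U_t$. Let $\pi_t$ be the subgradient of $\Phi$ at $p_t$ obtained by differentiating the positive terms, with a constant added to all entries so that they lie in $[0,C]$. Its block $\pi_t^{(j)}$ depends only on the vectors held by $j$ and its neighbors. Agent $j$ applies Lemma 4 with
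$$\mathcal B=D_j,\qquad \tau=g,\qquad \psi_t=\ell^{(j)}_t+\pi^{(j)}_t,\qquad \eta=1/\sqrt n.$$
It knows $p_{j,t+g}$ at the end of round $t$, in time to inform all agents within distance $g$.

**Proposition 5.** *If $\Gamma$ is repairable and ordered, this forecaster satisfies $\mathbb ER_n\le CM\sqrt n$.*

**Proof.** The proposal $Z_{j,t}$ has law $p_{j,t}$. An implication fails exactly when $\bar p_{v,t}(b)<U_t\le\bar p_{u,t}(a)$. By (1), the expected number of corrected tasks is at most $\Phi(p_t)$.

For $x\in\mathcal A$, convexity gives $\Phi(p_t)\le\langle p_t-x,\pi_t\rangle$. The added constant plays no role, because each block of $p_t-x$ sums to zero. Hence
$$\mathbb E\,\ell_t(X_t)-\ell_t(x)\le\langle p_t-x,\ell_t+\pi_t\rangle .$$
Sum over $t$ and apply Lemma 4 to each task. ∎

### 5.3 General repairable constraints

Ball growing [Awe85] partitions any graph with $m$ edges, for any integer $\rho\ge1$, into clusters of radius at most $\rho$ with $O(m\ln(m+1)/\rho)$ edges between clusters. In our network, at most $CM\ln M/\rho$ scopes then meet more than one cluster.

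The center of each cluster collects the losses of the cluster. It applies Lemma 4 to the projection of $\mathcal A$ on the cluster, with $\tau=2\rho+g$ and $\eta=\sqrt{\tau/n}$, and draws from this projection a proposal with mean $p_t$. The delay leaves enough time to collect the losses and to send the proposal to every agent within distance $g$ of the cluster.

**Proposition 6.** *If $\Gamma$ is repairable and $\rho=\lceil n^{1/3}(\ln M)^{2/3}\rceil$, then $\mathbb ER_n\le CMn^{2/3}(\ln M)^{1/3}$.*

**Proof.** The proposal satisfies every constraint whose scope lies in one cluster. Lemma 4 and (1) therefore give $\mathbb ER_n\le CM\sqrt{n\rho}+CnM\ln M/\rho$. ∎

Together with the trivial bound $Mn$, this proves all the upper bounds of Theorem 1.

## 6 Constraints that cannot be repaired

We begin with two remarks on lower bounds. First, the instance without constraints consists of $M$ separate games, so $V_n(M)\ge cM\sqrt n$ for every language [CL06]. This completes case 1, and allows us to assume that $n$ exceeds any given constant.

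Second, suppose that random losses force an expected regret of at least $m\theta$ on an instance with $m\le M$ tasks. Taking $\lfloor M/m\rfloor$ independent copies, and giving zero loss to the remaining tasks, yields $V_n(M)\ge M\theta/2$. Case 3 thus follows from the next statement.

**Proposition 7.** *If $\Gamma$ is not repairable, there is an instance with at most $Cn$ tasks and degree bounded in terms of $\Gamma$ on which random losses force $\mathbb ER_n\ge n^2/2$.*

**Proof.** Let $k$ be the largest arity in $\Gamma$. The instance has $2n$ layers. Each layer contains $kN$ tasks labeled $(a,b)$, for every $(a,b)\in\mathcal X^2$. For all $R\in\Gamma$ and $x,y\in R$, impose $R$ on every list of distinct tasks that lie within two consecutive layers and are labeled $(x_1,y_1),(x_2,y_2),\dots$.

Let $x^1$ give each task the first entry of its label, and $x^2$ the second. Both vectors are legal.

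Given a legal vector, let $h_i(a,b)$ be the first action, in a fixed enumeration, that is played by at least $k$ tasks labeled $(a,b)$ in layer $i$. Such an action exists by the pigeonhole principle. Choosing distinct tasks that play these actions shows that $h_i$ and $h_{i+1}$ are adjacent. So $h_1,\dots,h_{2n}$ lie in one component of the adjacency graph. By assumption, that component misses at least one of the two projections.

The opponent draws $x^*$ uniformly from $\{x^1,x^2\}$. In every round, a task $j$ in the first $n$ layers has loss $\mathbb I\{x_j\ne x_j^*\}$. The other tasks have loss zero, so $x^*$ suffers no loss.

The last layer is at distance at least $n$ from the first $n$ layers. Its actions, and hence $h_{2n}$, are independent of $x^*$ in every round. With probability at least $1/2$, the component of $h_{2n}$ misses the projection that defines $x^*$. In that event no layer agrees entirely with $x^*$, and the loss of the round is at least $n$. ∎

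## 7 Constraints that cannot be ordered

Throughout this section $\Gamma$ is repairable and not ordered. We allow real-valued losses, and rescale them at the end.

### 7.1 Extracting a conflict

Given an instance, a loss vector $\beta$ and two distinct tasks $u,v$, called *terminals*, define the *profile*
$$f(s,t)=\min\{\beta(x):x\in\mathcal A,\ x_u=s,\ x_v=t\},$$
where $\min\emptyset=+\infty$.

**Lemma 8.** *There are actions $a\ne b$ and a profile such that $f(s,t)\ge\mathbb I\{s=t=b\}$ for all $s,t$, with equality for $s,t\in\{a,b\}$.*

**Proof.** An *arc* is a triple $(D,a,b)$ with $D\in\mathcal D$ and distinct $a,b\in D$. Its reverse is $(D,b,a)$. Say that $(D,a,b)$ and $(D',a',b')$ are *linked* if some profile, whose terminals have feasible sets $D$ and $D'$, is minimal exactly at $(a,a')$ and $(b,b')$.

*Step 1: properties of links.* Being linked is symmetric, and is preserved by reversing both arcs. It is also transitive. To see this, join two witnesses at their common terminal and add their losses. The joined terminals have the same feasible set, so the other feasible sets do not change. The minimizers of the sum are the compatible pairs of minimizers.

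By going back and forth through copies of a witness, we obtain for every link a witness whose terminals are at distance at least $g$. By Lemma 3, its profile is finite on $D\times D'$.

We shall also use the following fact. If a profile is finite on $D\times D'$ and
$$f(a,a')+f(b,b')<f(a,b')+f(b,a'),\tag{2}$$
then $(D,a,b)$ and $(D',a',b')$ are linked. Indeed, by adding losses at the terminals we can make the two values on the left zero, the two on the right positive, and all the others large.

*Step 2: an arc linked to its reverse.* Suppose $(D,a,b)$ is linked to $(D,b,a)$. A finite witness satisfies $f(a,a)+f(b,b)>f(a,b)+f(b,a)$. Scaling it and adding losses at the terminals turns it into $\mathbb I\{s=t=b\}$ on $\{a,b\}^2$ and makes it nonnegative elsewhere. This is the required profile.

It remains to show that if no arc is linked to its reverse, then $\Gamma$ is ordered.

*Step 3: construction of the orders.* The arcs that have a link split into equivalence classes, and reversal pairs each class with a different one. Choose one class in each pair and call its arcs *positive*.

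The positive arcs of a set $D$ contain no cycle. Suppose that $a_0=a,\ a_1=b,\ a_2,\dots,a_m=a$ were one. The arc $(D,a,b)$ is linked to itself, with a finite witness $f$. The function $\varphi(s)=f(s,b)-f(s,a)$ satisfies $\varphi(a)>0>\varphi(b)$, so $\varphi(a_i)<\varphi(a_{i+1})$ for some $i$. By (2), $(D,a_{i+1},a_i)$ is linked to $(D,a,b)$. Then this arc and its reverse are both positive, which is impossible.

We can therefore order each $D$ so that its positive arcs are increasing. Two linked arcs are then both increasing or both decreasing.

*Step 4: closure.* Suppose that each $D_i$ is the feasible set of a task in some instance. Take disjoint copies of these instances and impose $R$ on the $k$ tasks in question. The legal vectors then project on these tasks to $R'=R\cap\prod_iD_i$. By induction, every $D\in\mathcal D$ is a feasible set, and every reduced $R'$ arises in this way.

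Fix a reduced $R'$. If $x$ and $z$ are joined by an edge of the polytope $\operatorname{conv}(R')$, some loss vector is minimal on $R'$ exactly at $x$ and $z$. Hence the arcs $(D_i,x_i,z_i)$ with $x_i\ne z_i$ are pairwise linked, and $x\le z$ or $z\le x$ coordinatewise.

We now show that $\max(x,y)\in R'$ for $x,y\in R'$, by induction on their Hamming distance. We may assume that $y_i>x_i$ for some $i$. Consider the face spanned by the $z\in R'$ with $z_j\in\{x_j,y_j\}$ for all $j$. As indicator vectors, $y-x$ is a nonnegative combination of the differences $z-x$, where $z$ ranges over the neighbors of $x$ in this face. Some neighbor therefore has $z_i=y_i$, and so $z\ge x$. It is closer to $y$ than $x$ is, and $\max(z,y)=\max(x,y)$. This completes the induction.

Minima are treated in the same way. Thus $\Gamma$ is ordered, a contradiction. ∎

We call the instance and loss vector of Lemma 8 the *gadget*.

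### 7.2 Making the tasks check a computation

A *system* is a graph whose vertices are variables with finite domains and whose edges are *tests*, each listing the allowed pairs of values. Unlike constraints, tests may be violated. In all our systems, degrees and domain sizes are bounded by absolute constants.

**Lemma 9.** *For every satisfiable Boolean circuit of size $s\ge3$, inputs included, there is a system with at most $s(\ln s)^\kappa$ variables, among them the inputs, with two properties. Every accepted input extends to an assignment that violates no test. If an assignment violates $\nu$ tests, its input part is within Hamming distance $\kappa\nu$ of an accepted input.*

**Proof.** The quasi-linear assignment tester of Dinur [Din07] (see also [GM07]) gives a graph of tests of this size, with bounded domains and with the first property. Moreover, the fraction of violated tests is always at least a constant times the relative distance of the input from the accepted ones. Repeating all tests equally often until they outnumber the inputs gives the second property.

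To bound the degrees we follow [PY91]. Replace each variable by one copy per occurrence plus one distinguished copy, and join the copies by equality tests along a bounded-degree expander. If $\nu$ tests are violated, expansion implies that $O(\nu)$ copies differ from the most frequent value in their group. These most frequent values violate $O(\nu)$ original tests, and differ from the distinguished copies in $O(\nu)$ places. ∎

**Lemma 10.** *For every satisfiable system with $m$ variables there are an instance with at most $Cm$ tasks and degree bounded in terms of $\Gamma$, a loss vector $\beta$ with $|\beta^{(j)}|\le C$, a number $\beta_0$, and a decoding $x\mapsto z(x)$ of legal vectors into assignments, such that:*

* (a) *$\beta(x)\ge\beta_0+c\nu$ whenever $z(x)$ violates $\nu$ tests;*
* (b) *every assignment that violates no test equals $z(x)$ for some legal $x$ with $\beta(x)=\beta_0$;*
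* (c) *$z_v(x)$ depends only on a set of tasks $T_v$, which is a single task if $v$ is Boolean, and $d(T_u,T_v)$ is at least the distance from $u$ to $v$ in the system.*

**Proof.** Introduce an indicator $y_{v,s}\in\{0,1\}$ for each variable $v$ and value $s$. Introduce also an indicator $y_{e,s,t}$ for each test $e=(u,v)$ and allowed pair $(s,t)$. Consider the equations
$$\sum_sy_{v,s}=1,\qquad \sum_ty_{e,s,t}+\sum_{s'\ne s}y_{u,s'}=1,\qquad \sum_sy_{e,s,t}+\sum_{t'\ne t}y_{v,t'}=1,$$
for all $v$, all $(e,s)$ and all $(e,t)$ respectively. Decode $v$ as its first value $s$ with $y_{v,s}=1$, or as its last value if there is none. For a Boolean variable this depends on one indicator.

If the equations of $u$, $v$ and $e$ hold, then the decoded values pass the test $e$. So $\nu$ violated tests entail at least $c\nu$ false equations. Conversely, an assignment that violates no test yields a solution of all the equations.

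Each equation has the form $\sum_iy_i=1$, and
$$\Bigl(\sum_iy_i-1\Bigr)^2=1-\sum_iy_i+2\sum_{i<i'}y_iy_{i'}.$$
Create one task per indicator, read as $y_i=\mathbb I\{x_i=b\}$. For every equation, give these tasks the losses $-y_i$, and join each pair $i<i'$ by a new copy of the gadget with its loss doubled. Let $-\beta_0$ be the number of equations.

By Lemma 8, $\beta(x)-\beta_0$ is at least the sum of the squares above, and equality is attainable for any prescribed indicators. This proves (a) and (b). A gadget joins indicators of one variable, of one test, or of a variable and an incident test. This gives (c). ∎

### 7.3 The hard instance

Let $L\ge1$ be an integer, let $r\ge2$ be a power of two, and put $W=r^2$.

**Proposition 11.** *If $r^3L\le n$, there is an instance with $m\le Ce^{\kappa L}r^3(\ln4r)^\kappa$ tasks and degree bounded in terms of $\Gamma$ on which random losses force*
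$$\mathbb ER_n\ge\frac{c\,m\,r^2L}{(\ln 4r)^\kappa}.$$

**Proof.** The opponent will pose $W$ puzzles in succession, one per phase. A single legal vector stores the solutions of all of them, but each phase is too short for the agents to solve its puzzle.

*Step 1: storing $W$ bits.* Let $H$ be the $W\times W$ Walsh–Hadamard matrix. It has entries $\pm1$ and satisfies $H^2=W\,\mathrm{Id}$. Let $q$ be the smallest even integer that is at least $\sqrt{2W\ln(16W)}$. Call $\zeta\in\{\pm1\}^W$ *flat* if $\|H\zeta\|_\infty\le q$. By Hoeffding's inequality and a union bound, a uniform $\zeta$ is flat with probability at least $7/8$.

The entries of $H\zeta$ are even. Define $Y(\zeta)\in\{\pm1\}^{W\times q}$ by letting row $u$ be the nonincreasing sign vector with sum $(H\zeta)_u$ if $\zeta$ is flat, and with sum $0$ otherwise. The linear forms $S_w(Y)=\sum_{u,l}H_{wu}Y_{ul}$ have coefficients $\pm1$ and satisfy
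$$S_w(Y(\zeta))=W\zeta_w\,\mathbb I\{\zeta\text{ is flat}\},\qquad w=1,\dots,W.\tag{3}$$

By [Spi96], there is a code $\mathrm{Enc}$ on $\{\pm1\}^W$ with length $O(W)$, encoding circuits of size $O(W)$, and minimum distance at least $\delta W$ for an absolute $\delta>0$. We may assume that each codeword begins with its message. Consider a circuit that accepts exactly the triples
$$\bigl(\mathrm{Enc}(\xi),\ \mathrm{Enc}(\xi'),\ Y(\xi\xi')\bigr),\qquad \xi,\xi'\in\{\pm1\}^W,$$
where $\xi\xi'$ is the coordinatewise product. With the fast Walsh–Hadamard transform, its size is at most $r^3(\ln4r)^\kappa$. We call its system from Lemma 9 a *checker*.

*Step 2: the network.* By [ES63], there is a $12$-regular graph $G=(I,E)$ with girth greater than $2L+3$ and $|E|\le e^{\kappa L}$. Give each vertex $i$ a *port*, consisting of one Boolean variable per codeword position. Give each edge $e=\{i,i'\}$ a checker, whose third input is denoted by $Y^e$. Join each variable of its first input to the corresponding variable of port $i$ by a path of $r$ equality tests. Join its second input to port $i'$ in the same way.

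Every choice of words $(\xi_i)_{i\in I}$, encoded at the ports, extends to an assignment that violates no test. Lemma 10 turns this system into an instance with
$$m\le C|E|\,r^3(\ln4r)^\kappa\tag{4}$$
tasks.

Given any assignment, let $\hat\xi_i$ be the word whose codeword is nearest to the contents of port $i$, with ties broken in a fixed way. Let $\nu_e$ be the number of violated tests in the checker and paths of $e$. We claim that, for every $w$ and every sign $\sigma$,
$$\sigma S_w(Y^e)\le W\,\mathbb I\{\sigma=\hat\xi_{i,w}\hat\xi_{i',w}\}+C\nu_e.\tag{5}$$
By Lemma 9, the two ports and $Y^e$ are within distance $C_1\nu_e$ of an accepted triple, for a constant $C_1$. Let $\xi,\xi'$ be the words of this triple. If $C_1\nu_e<\delta W/2$, then $\hat\xi_i=\xi$ and $\hat\xi_{i'}=\xi'$, and (5) follows from (3). Otherwise $W\le2C_1\nu_e/\delta$, and the left side is at most $W+2C_1\nu_e\le C\nu_e$.

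*Step 3: the losses.* Draw independent uniform words $\xi_i^*$, and put $\sigma_{e,w}=\xi^*_{i,w}\xi^*_{i',w}$ for $e=\{i,i'\}$. There are $W$ phases of $rL$ rounds each, after which all losses are zero. The loss vector in phase $w$ is
$$\ell(x)=\beta(x)-\varepsilon\sum_{e\in E}\sigma_{e,w}\,S_w\bigl(Y^e(x)\bigr),$$
where $Y^e(x)$ is read from $z(x)$. By Lemma 10(c), this is a sum of functions of single tasks, each bounded by $C$. Mapping them affinely into $[0,1]$ divides the regret by a constant.

Choose the constant $\varepsilon>0$ so small that Lemma 10(a) absorbs the terms $C\nu_e$ of (5). Then every legal $x$ satisfies
$$\ell(x)\ge\beta_0-\varepsilon W\sum_{e=\{i,i'\}}\mathbb I\{\sigma_{e,w}=\hat\xi_{i,w}\hat\xi_{i',w}\}.\tag{6}$$
On the other hand, Lemma 10(b) provides a legal vector $x^*$ that encodes the words $\xi_i^*$. Each product $\xi_i^*\xi_{i'}^*$ is uniform, so (3) gives, in every phase,
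$$\mathbb E\,\ell(x^*)\le\beta_0-\tfrac78\,\varepsilon W|E|.\tag{7}$$

*Step 4: what the agents can achieve.* Fix a round of phase $w$ and an edge $e=\{i,i'\}$. A sign $\sigma_{e',w}$ enters only the losses of the tasks that represent $Y^{e'}$. If both ends of $e'$ are at distance at least $L$ from $\{i,i'\}$ in $G$, these tasks are at distance greater than $rL$ from the tasks that represent ports $i$ and $i'$.

The indicator of $e$ in (6) is therefore a function of the seed, of the signs of earlier phases, and of the signs $\sigma_{e',w}$ of the edges in the ball of radius $L+1$ around $i$. By the girth assumption this ball is a tree. On a tree, the signs $\sigma_{e',w}$ are independent and uniform. They are also independent of the seed and of the earlier phases.

Hence the expectation of each indicator, and so of their sum, does not change if *all* the signs of phase $w$ are replaced by independent uniform signs. In that experiment, the sum is at most the maximum of $2^{|I|}$ binomial variables with parameters $|E|$ and $1/2$, one for each possible value of $(\hat\xi_{i,w})_{i\in I}$. Since $|E|=6|I|$, its expectation is at most
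$$\frac{|E|}2+\sqrt{\frac{|E|\,|I|\ln2}{2}}\le\frac34|E|.$$

Comparing (6) with (7), the expected regret is at least $cW|E|$ in each of the $r^3L$ rounds. Together with (4), this proves the proposition. ∎

**End of the proof of Theorem 1.** With $\kappa$ as in Proposition 11, take
$$L=\bigl\lfloor\min\{n/8,\ \ln M/(4\kappa)\}\bigr\rfloor,$$
and let $r$ be the largest power of two with $r^3L\le n$. For large $n$ and $M\ge n^2$, we have $L\ge1$, $r\ge2$ and
$$m\le CM^{1/4}n(\ln4n)^\kappa\le M.$$
Moreover, $r^2L\ge n^{2/3}L^{1/3}/4\ge cB$. Taking independent copies as in Section 6 gives the lower bound of case 2. If $\ln M\ge n$, then $L\ge cn$ and $r$ is bounded, so $V_n(M)\ge cMn$. ∎

## 8 Bandit feedback

Suppose now that agent $j$ observes only $\ell_t^{(j)}(X_{j,t})$. The lower bounds remain valid. The one new difficulty is that a corrected agent does not see the loss of its proposal. We count that loss as zero, and run the forecasters of Section 5 with the estimates
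$$\hat\ell_t^{(j)}(a)=\frac{\ell_t^{(j)}(a)}{p_{j,t}(a)}\,\mathbb I\{Z_{j,t}=X_{j,t}=a\}.$$

**Proposition 12.** *Theorem 1 holds with bandit feedback.*

**Proof.** The vector $p_t$ depends only on the randomness of earlier rounds. Conditionally on that randomness,
$$\mathbb E\,\hat\ell_t^{(j)}(a)\le\ell_t^{(j)}(a)\qquad\text{and}\qquad\mathbb E\sum_ap_{j,t}(a)\,\hat\ell_t^{(j)}(a)^2\le N.$$
In addition,
$$\ell_t(X_t)\le\langle p_t,\hat\ell_t\rangle+\#\{j:X_{j,t}\ne Z_{j,t}\}.$$
For every $x\in\mathcal A$, the expectation of $\ell_t(X_t)-\ell_t(x)$ is thus at most that of $\langle p_t-x,\hat\ell_t\rangle$ plus the expected number of corrections. The quadratic terms in Lemma 4 remain bounded in expectation. The proofs of Propositions 5 and 6 then apply with $\hat\ell_t$ in place of $\ell_t$. ∎

## 9 Regret and computational complexity

After preprocessing, the forecaster of Section 5.2 performs a bounded number of arithmetic operations per task and per round. The lower bounds, in contrast, allow unlimited computation. The boundary between cases 1 and 2 is nevertheless a computational one.

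**Proposition 13.** *Consider the problem of minimizing a given rational loss vector over $\mathcal A$. In case 1 it is solvable in polynomial time. In case 2 it is NP-hard, even for instances of bounded degree.*

**Proof.** In case 1 the loss is affine in the variables $\mathbb I\{x_j\ge a\}$. By Section 5.2, legality amounts to a list of implications between these variables. This is a minimum-weight closure problem, which reduces to a minimum cut [Pic76].

In case 2, the proof of Lemma 8 can be carried out with rational losses. Given a graph of maximum degree three, put a gadget on each edge and the loss $-\mathbb I\{x_v=b\}$ on each vertex. The minimal loss is
$$\min_{y}\Bigl(\sum_{\{u,v\}\text{ edge}}y_uy_v-\sum_vy_v\Bigr),$$
where $y$ ranges over $0/1$ vectors. This is minus the independence number, which is NP-hard to compute on such graphs [GJS76]. ∎

Unless $\mathrm P=\mathrm{NP}$, a repairable language can therefore be learned locally at the centralized rate $\sqrt n$ per task exactly when its offline problem is solvable in polynomial time.
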